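# On continuous TT decompositions of tensors of fixed or bounded TT-rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Holtz, Rohwedder and Schneider (Numer Math 120:701–731, 2012) showed that the minimal TT ranks of a tensor are its separation ranks, and that minimal components can be chosen smoothly near each point of the manifold $\mathbb T$ of tensors of fixed TT rank. We determine the cost of making this choice globally. For complex tensors of bounded TT rank, we find the exact ranks at which a continuous TT decomposition exists. For order $d$, mode size $n$ and rank bound $r\le n$, the largest of them grows like $d(n-1)r^2/2$. Below these ranks, every continuous method maps some nonzero tensor to a tensor orthogonal to it. For the real manifold with $2\le r\le n$ and $d\ge12$, we prove that components of size $r+\ell$ require a number of continuous branches of exact order $1+\dim\mathbb T/(\ell+1)$. In particular, every atlas of gauge charts then has at least a constant times $\dim\mathbb T$ members. We also bound the number of charts for arbitrary formats.

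**Mathematics Subject Classification** 15A69 · 55M30 · 57R20 · 65Y20

## 1 Introduction

The tensor train (TT) format [9], known in physics as the matrix product state representation, describes a tensor with $n^d$ entries by about $dnr^2$ numbers. These numbers, the components, are not determined by the tensor, so any procedure that returns them makes a choice. One would like this choice to be continuous, for instance in order to interpolate components, to predict them by a neural network, or to differentiate through a rounding step.

Holtz, Rohwedder and Schneider [6] proved two basic facts about the format. For a single tensor, the smallest possible component sizes are the ranks of its unfoldings. Moreover, the tensors of fixed TT rank form a manifold, which is parametrized locally by components subject to gauge conditions. Near a point of this manifold, continuity therefore costs nothing.

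The global quotient structure of the manifold was established in [5,14], where the components form a bundle over it. Homotopy groups of other sets of low-rank tensors were computed in [3]. Closest to our subject is the work of Qi et al. [10]. They exhibit families of translation-invariant states on an infinite chain that have no continuous matrix product representation. For finite $d$, a continuous representation with exponentially large ranks always exists, so the question is quantitative. The works just cited do not determine how large the ranks or the number of charts must be, and we know of no earlier answer to either question.

After fixing notation in Sect. 2, we prove in Sect. 3 the continuous counterpart of the rank theorem of [6]. For complex tensors of bounded TT rank, the minimal $i$-th size is the smaller of the *dimensions* of the two TT varieties obtained by cutting the train at position $i$ (Theorem 1). The same sizes suffice for real tensors.

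Section 4 shows that the obstruction persists away from rank-deficient tensors. On the real manifold with equal mode sizes $n$, equal ranks $2\le r\le n$ and $d\ge12$, we determine the trade-off between extra rank and the number of branches up to an absolute constant (Theorem 2). Section 5 bounds the number of charts in arbitrary formats (Theorem 3). Section 6 treats rounding of complex trains and the exceptional case of real rank one.

Bounding the number of branches by cup products is the method of Schwarz [12], which Smale [13] brought into numerical analysis. Our upper bounds use sketches of the unfoldings, as in [7], and a variant of Vidal's normal form [15].

## 2 Continuous TT representations: notations and definitions

### 2.1 The TT format

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $d\ge2$ and $n_1,\dots,n_d\ge2$. We use the Euclidean inner product on $\mathbb K^{n_1\times\dots\times n_d}$. For $0\le i\le d$, the unfolding $\mathbf A_i=\mathbf A_i(U)$ of a tensor $U$ has row index $(x_1,\dots,x_i)$ and column index $(x_{i+1},\dots,x_d)$. Put
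$$E_i(U)=\operatorname{ran}\mathbf A_i,\qquad E_i'(U)=\operatorname{ran}\mathbf A_i^T .$$

Let $\underline r=(r_1,\dots,r_{d-1})$ consist of positive integers, and set $r_0=r_d=1$. The set $\mathbb T_{\underline r}$ is defined by $\operatorname{rank}\mathbf A_i=r_i$ for all $i$, and $\mathbb T_{\le\underline r}$ by $\operatorname{rank}\mathbf A_i\le r_i$.

A *train of size* $\underline R$ is a tuple $\mathbf V$ of component functions $\mathbf V_i:\{1,\dots,n_i\}\to\mathbb K^{R_{i-1}\times R_i}$, $1\le i\le d$, where $R_0=R_d=1$. Such trains form a vector space $\mathcal C_{\underline R}$. The tensor represented by $\mathbf V$ is
$$\tau(\mathbf V)(\underline x)=\mathbf V_1(x_1)\cdots\mathbf V_d(x_d).$$
Multiplying out the first $i$ components and the remaining ones gives the left and right parts, and
$$\mathbf A_i(\tau(\mathbf V))=\mathbf V^{\le i}\,\mathbf V^{\ge i+1}.\tag{1}$$

A train is *minimal* if, for each $i$, the matrices $\mathbf V_i(x)$ have no nonzero common kernel vector, and neither do their adjoints. By [6, Theorem 1(a) and Lemma 2(a)], a minimal train of size $\underline r$ represents a tensor in $\mathbb T_{\underline r}$, its left parts are injective, and its right parts are surjective.

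We call $\underline r$ *admissible* if $r_i\le n_ir_{i-1}$ and $r_{i-1}\le n_ir_i$ for all $i$. Generic trains of size $\underline r$ are then minimal, and $\mathbb T_{\underline r}$ is dense in $\mathbb T_{\le\underline r}$. It is a manifold of dimension
$$D=\sum_{i=1}^d r_{i-1}n_ir_i-\sum_{i=1}^{d-1}r_i^2\tag{2}$$
over $\mathbb K$ [5,6]. If $n_i=n$ and $r_i\le r$ for all $i$, with $r\ge2$, the inequality $2r_{i-1}r_i\le r_{i-1}^2+r_i^2$ gives
$$D\le (d-1)(n-1)r^2+n\le d(n-1)r^2.\tag{3}$$

### 2.2 Selections

A *selection of size* $\underline R$ on a set $Z$ of tensors is a continuous map $\Phi:Z\to\mathcal C_{\underline R}$. We call it

- *exact* if $\tau\Phi(U)=U$ for all $U\in Z$;
- *$\theta$-accurate* if $\|\tau\Phi(U)-U\|\le\theta\|U\|$ for all $U\in Z$;
- *correlated* if $\langle\tau\Phi(U),U\rangle\ne0$ for all nonzero $U\in Z$.

For $0\le\theta<1$, each property implies the next.

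Let $\kappa(Z,\underline R)$ be the least number of subsets that cover $Z$ and each carry an exact selection of size $\underline R$. The subsets are arbitrary. Lower bounds for $\kappa$ thus apply to charts, and also to the branches of any algorithm whose output is continuous on each branch.

### 2.3 Topological tools

Cohomology has rational coefficients, and vector bundles carry inner products. We write $\mathbb K^R$ also for the trivial bundle, and $L_{\mathbb R}$ for the real bundle underlying a complex bundle $L$. We use the following standard facts; see [8] for characteristic classes.

**(T1)** If open sets $Y_1,\dots,Y_k$ cover $Y$ and $\alpha_\nu\in H^*(Y)$ vanishes on $Y_\nu$, then $\alpha_1\cdots\alpha_k=0$.

**(T2)** Let $\xi$ be the first Chern class of the tautological line bundle on $\mathbb{CP}^N$. On a closed algebraic subset of dimension $a$, one has $\xi^a\neq0$ and $\xi^{a+1}=0$. The pullback of $\xi^a$ under a generically injective morphism from a projective manifold of dimension $a$ is also nonzero.

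**(T3)** The total Pontryagin class $p$ is multiplicative on direct sums, and $p_j(F)=0$ for $2j>\operatorname{rank}F$. For a complex line bundle, $p(L_{\mathbb R})=1+c_1(L)^2$. We write $\bar p=1/p$.

**(T4)** Let $S$ be the tautological bundle on the Grassmannian $\mathrm{Gr}_{2a}(\mathbb R^{2a+2b})$. Then $p_1(S)^{ab}\ne0$. Indeed, the cohomology ring is that of $\mathrm{Gr}_a(\mathbb C^{a+b})$, with $p_j$ in place of $c_j$ [11].

The next two lemmas allow us to work with covers that are not open.

**Lemma 1** *Let $F$ be a $\mathbb K$-vector bundle over a compact metric space $Y$, and let $Z\subset Y$. If there is a bundle map $F\to\mathbb K^R$ over $Z$ of rank at least $q$ everywhere, then there is one over an open set containing $Z$.*

*Proof* Embed $F$ in a trivial bundle $\mathbb K^N$ and extend the map by zero on $F^\perp$. This gives a continuous map $J:Z\to\mathbb K^{R\times N}$. The set $O$ of pairs $(y,\mathbf M)$ with $\operatorname{rank}\mathbf M|_{F_y}\ge q$ is open. For $z\in Z$, choose a ball $K_z$ around $J(z)$ and $\delta_z>0$ such that
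$$B(z,\delta_z)\times K_z\subset O,\qquad J(Z\cap B(z,2\delta_z))\subset K_z .$$

On the union of the balls $B(z,\delta_z)$, take a subordinate locally finite partition of unity $(\chi_z)$, and put $\tilde J(y)=\sum_z\chi_z(y)J(z)$. Given $y$, let $z_0$ maximize $\delta_z$ among the $z$ with $\chi_z(y)>0$. All these $z$ lie in $B(z_0,2\delta_{z_0})$. Hence $\tilde J(y)\in K_{z_0}$ by convexity, and $(y,\tilde J(y))\in O$. □

**Lemma 2** *Let a compact metric space $Y$ be the union of arbitrary subsets $Y_1,\dots,Y_k$.*

(a) *If a complex line bundle $L$ admits a nowhere zero $\mathbb K$-linear bundle map to $\mathbb K^R$ over each $Y_\nu$, then $c_1(L)^{kR}=0$.*

(b) *Let $F_1,\dots,F_k$ be real bundles on $Y$. Suppose that $F_\nu$ admits an injective bundle map to $\mathbb R^{R_\nu}$ over $Y_\nu$, and that $2j_\nu>R_\nu-\operatorname{rank}F_\nu$. Then $\prod_\nu\bar p_{j_\nu}(F_\nu)=0$.*

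*Proof* By Lemma 1 we may assume that the $Y_\nu$ are open.

In (a), every real linear map $L\to\mathbb R^R$ is the real part of a unique complex linear map $L\to\mathbb C^R$. For either field, $(L^*)^{\oplus R}$ thus has a nowhere zero section over $Y_\nu$. Its Euler class $\pm c_1(L)^R$ vanishes there.

In (b), $\bar p(F_\nu)$ restricts on $Y_\nu$ to the Pontryagin class of a complement of rank $R_\nu-\operatorname{rank}F_\nu$. So $\bar p_{j_\nu}(F_\nu)$ vanishes there. In both cases (T1) completes the proof. □

## 3 The minimal ranks of continuous TT decompositions

Fix $\underline r$. For $1\le i\le d-1$, let $X_i\subset\mathbb C^{n_1\times\dots\times n_i}$ be the variety of tensors of TT rank at most $(r_1,\dots,r_{i-1})$. Let $X_i'\subset\mathbb C^{n_{i+1}\times\dots\times n_d}$ be the variety of tensors of TT rank at most $(r_{i+1},\dots,r_{d-1})$. In particular $X_1=\mathbb C^{n_1}$ and $X'_{d-1}=\mathbb C^{n_d}$. Define
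$$\mu_i(\underline r)=\min\{\dim_{\mathbb C}X_i,\ \dim_{\mathbb C}X_i'\}.$$

**Theorem 1** (Minimal ranks of continuous decompositions)

(a) *Let $\mathbb K=\mathbb R$ or $\mathbb C$. If $R_i\ge\mu_i(\underline r)$ for all $i$, then $\mathbb T_{\le\underline r}$ has an exact selection of size $\underline R$.*

(b) *Let $\mathbb K=\mathbb C$. If $\mathbb T_{\le\underline r}$ is the union of $k$ sets, each with a correlated selection of size $\underline R$, then*
$$kR_i\ge\mu_i(\underline r)\quad\text{for all }i.$$
*In particular, an exact selection on $\mathbb T_{\le\underline r}$ exists if and only if $R_i\ge\mu_i(\underline r)$ for all $i$.*

(c) *Let $\mathbb K=\mathbb R$ and $r_j\ge2$ for $1\le j\le d-1$. A cover as in (b) then satisfies $kR_i\ge\mu_i(\lfloor\underline r/2\rfloor)-1$ for all $i$.*

*Remark 1* For admissible $\underline r$, the dimension of $X_i$ is given by (2) with order $i$ and ranks $\min\{r_j,n_{j+1}\cdots n_i\}$, and symmetrically for $X_i'$. If $n_i=n$ and $r_i=r\le n$, then $\mu_1=\mu_{d-1}=n$, and
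$$\mu_i=\big(\min\{i,d-i\}-2\big)(n-1)r^2+2nr-r^2\qquad(2\le i\le d-2).$$
For $d=20$, $n=10$ and $r=5$, the middle rank of a continuous complex decomposition must be at least $1875$, and $1875$ suffices.

*Remark 2* Let $\underline r$ be admissible. A selection on $\mathbb T_{\underline r}$ that is uniformly continuous on bounded sets extends to the closure $\mathbb T_{\le\underline r}$. The numbers $\mu_i$ are therefore also the minimal sizes of exact selections of this kind on the complex manifold.

### 3.1 Proof of Theorem 1(a)

The difficulty is to keep the components continuous where ranks drop. We achieve this by dividing the singular values unevenly between neighbouring components.

**Lemma 3** *Let $Z$ be a set of tensors. Suppose that for each $1\le i\le d-1$ there is a matrix $\boldsymbol\Omega_i$ over $\mathbb K$ with $R_i$ rows which is either injective on $E_i(U)$ for all $U\in Z$, or injective on $E_i'(U)$ for all $U\in Z$. Then $Z$ has an exact selection of size $\underline R$.*

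*Proof* Put $\Phi(0)=0$ if $0\in Z$. For $U\neq0$, take reduced singular value decompositions
$$\mathbf A_i=\mathbf P_i\boldsymbol\Sigma_i\mathbf Q_i^*\qquad(0\le i\le d),$$
with positive singular values in decreasing order and $\mathbf P_0=\mathbf Q_d=1$.

Let $\mathbf A_i[x]$ be the slice $x_i=x$ of $U$, with row index $(x_1,\dots,x_{i-1})$ and column index $(x_{i+1},\dots,x_d)$. It consists of some of the columns of $\mathbf A_{i-1}$, and also of some of the rows of $\mathbf A_i$. Define
$$\mathbf B_i(x)=\boldsymbol\Sigma_{i-1}^{-(i-1)/d}\,\mathbf P_{i-1}^*\,\mathbf A_i[x]\,\mathbf Q_i\,\boldsymbol\Sigma_i^{-(d-i)/d}.$$
With $\mathbf A_i^+$ denoting the pseudoinverse, we have
$$\mathbf B_1(x_1)\cdots\mathbf B_d(x_d)=\mathbf A_1[x_1]\mathbf A_1^+\mathbf A_2[x_2]\cdots\mathbf A_{d-1}^+\mathbf A_d[x_d]=U(\underline x).$$
To see the last equality, use $\mathbf A_i[x]\mathbf A_i^+\mathbf A_i=\mathbf A_i[x]$. By descending induction, the product starting at $\mathbf A_i[x_i]$ is the column of $\mathbf A_{i-1}$ with index $(x_i,\dots,x_d)$.

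Let $\mathbf p$ and $\mathbf q$ be columns of $\mathbf P_{i-1}$ and $\mathbf Q_i$, with singular values $\sigma$ and $\sigma'$. Then $|\mathbf p^*\mathbf A_i[x]\mathbf q|$ is bounded both by $\|\mathbf p^*\mathbf A_{i-1}\|=\sigma$ and by $\|\mathbf A_i\mathbf q\|=\sigma'$. The corresponding entry of $\mathbf B_i(x)$ therefore has modulus at most
$$\frac{\min\{\sigma,\sigma'\}}{\sigma^{(i-1)/d}\,\sigma'^{\,(d-i)/d}}\le\min\{\sigma,\sigma'\}^{1/d}.\tag{4}$$

Next we remove the dependence on the chosen singular vectors. Set $\mathbf M_i=\boldsymbol\Omega_i\mathbf P_i\boldsymbol\Sigma_i$ in the first case of the hypothesis, and $\mathbf M_i=\overline{\boldsymbol\Omega}_i\mathbf Q_i\boldsymbol\Sigma_i$ in the second. This matrix is injective, so
$$\mathbf J_i=\mathbf M_i(\mathbf M_i^*\mathbf M_i)^{-1/2}$$
has orthonormal columns. Put $\mathbf J_0=\mathbf J_d=1$, and let $\Phi(U)$ have the components
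$$\mathbf V_i(x)=\mathbf J_{i-1}\mathbf B_i(x)\mathbf J_i^* .$$
They represent $U$. Another choice of singular vectors multiplies $\mathbf P_i$ and $\mathbf Q_i$ on the right by a unitary matrix commuting with $\boldsymbol\Sigma_i$. It multiplies $\mathbf J_i$ by the same matrix, so $\Phi(U)$ does not change.

It remains to prove continuity. At $0$ it follows from (4). Let $U^{(\nu)}\to U\ne0$ in $Z$. It suffices to show that every subsequence has a further subsequence along which $\Phi(U^{(\nu)})\to\Phi(U)$. We may thus assume that the ranks of the unfoldings of $U^{(\nu)}$ are constant, and that $\mathbf P_i^{(\nu)},\boldsymbol\Sigma_i^{(\nu)},\mathbf Q_i^{(\nu)},\mathbf J_i^{(\nu)}$ converge.

Let $s_i=\operatorname{rank}\mathbf A_i(U)$. The first $s_i$ singular triples converge to a reduced singular value decomposition of $\mathbf A_i(U)$, which we use to compute $\Phi(U)$. The other singular values tend to zero. By (4), $\mathbf B_i^{(\nu)}(x)$ tends to $\mathbf B_i(x)$ bordered by zeros.

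Also $\mathbf M_i^{(\nu)}\to[\mathbf M_i,\mathbf 0]$. Passing to the limit in the identity $\mathbf M=\mathbf J(\mathbf M^*\mathbf M)^{1/2}$ shows that the first $s_i$ columns of $\lim\mathbf J_i^{(\nu)}$ form $\mathbf J_i$. Hence $\mathbf V_i^{(\nu)}(x)\to\mathbf V_i(x)$. □

Now let $U\in\mathbb T_{\le\underline r}$ and $v\in E_i(U)$. For $j<i$, the $j$-th unfolding of $v$ is $\mathbf A_j(U)$ times a matrix. Thus $E_i(U)\subset X_i$, and likewise $E_i'(U)\subset X_i'$.

The kernel of a generic matrix with at least $\dim X$ rows meets a closed algebraic cone $X$ only in $0$. Since real matrices are Zariski dense, the matrix can be chosen real. Apply this to whichever of $X_i,X_i'$ has the smaller dimension. Lemma 3 then gives (a). □

### 3.2 Proof of Theorem 1(b) and (c)

**Lemma 4** *Let $X,X'$ be closed complex algebraic cones of dimensions $a+1$ and $b+1$, where $a,b\ge0$. Put*
$$Y=\{v\otimes w:\ v\in X,\ w\in X',\ \|v\|=\|w\|=1\},$$
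*and let $L$ be the line bundle on $Y$ with fibre $\mathbb Cv$. Then $c_1(L)^m\neq0$ for $0\le m\le\min\{a,b\}$.*

*Proof* Let $\xi,\eta$ be the first Chern classes of the two tautological bundles on $\mathbb PX\times\mathbb PX'$. The space $Y$ is the circle bundle of their tensor product. By the Gysin sequence, the classes that pull back to zero on $Y$ are exactly the multiples of $\xi+\eta$. Consider
$$\omega=\sum_{j=0}^m(-1)^j\xi^{a-m+j}\eta^{b-j}.$$
By (T2) and the Künneth formula,
$$(\xi+\eta)\omega=\xi^{a-m}\eta^{b+1}+(-1)^m\xi^{a+1}\eta^{b-m}=0,\qquad \xi^m\omega=\xi^a\eta^b\neq0 .$$
So $\xi^m$ is not a multiple of $\xi+\eta$, and its pullback $c_1(L)^m$ is nonzero. □

For (b), take $X=X_i$ and $X'=X_i'$. Then $Y\subset\mathbb T_{\le\underline r}$. By (1),
$$\langle\tau(\mathbf V),v\otimes w\rangle\ne0\quad\Longrightarrow\quad(\mathbf V^{\le i})^*v\ne0.\tag{5}$$
Each correlated selection therefore gives a nowhere zero bundle map $L\to\mathbb C^{R_i}$ over its part of $Y$. Lemma 2(a) yields $c_1(L)^{kR_i}=0$, and Lemma 4 gives $kR_i\ge\mu_i(\underline r)$.

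For (c), form $X_i$ and $X_i'$ with the ranks $\lfloor\underline r/2\rfloor$. Take
$$X=\{v\in X_i: v^Tv=0\},\qquad X'=X_i'.$$
The extra equation lowers the dimension by at most one. The map $v\otimes w\mapsto U=\operatorname{Re}(v\otimes w)$ takes $Y$ into the real set $\mathbb T_{\le\underline r}$, because taking real parts at most doubles ranks. Its values are nonzero, since $v^*\mathbf A_i(U)=w^T/2$.

Pull the cover and the selections back to $Y$. A real tensor that is not orthogonal to $U$ is not orthogonal to $v\otimes w$. Hence (5) applies, and we conclude as in (b). □

## 4 Ranks and branches on the manifold of fixed TT rank

### 4.1 Main result

The tensors used in Sect. 3.2 have rank at most two at position $i$, so in general they lie outside $\mathbb T_{\underline r}$. We now prove lower bounds on the manifold itself. In this section and the next, $\mathbb K=\mathbb R$.

**Theorem 2** *Let $\underline r$ be admissible, let $D=\dim\mathbb T_{\underline r}$, and let $\ell\ge0$ be an integer. Write $\underline r+\ell=(r_1+\ell,\dots,r_{d-1}+\ell)$.*

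(a) *The manifold $\mathbb T_{\underline r}$ is covered by $\lfloor D/(\ell+1)\rfloor+1$ open sets with exact selections of size $\underline r+\ell$.*

(b) *Let $n_i=n$ and $\underline r=(r,\dots,r)$, with $2\le r\le n$ and $d\ge12$. Then*
$$\frac{D}{630\,(\ell+1)}<\kappa(\mathbb T_{\underline r},\underline r+\ell)\le\frac{D}{\ell+1}+1 .$$

(c) *In the setting of (b), let $0\le\theta<1$. If $\mathbb T_{\underline r}$ is the union of $k$ sets with $\theta$-accurate selections of size $(R,\dots,R)$, then $kR>D/315$.*

*Remark 3* The condition $r\le n$ just says that $(r,\dots,r)$ is admissible. The condition $r\ge2$ cannot be dropped; see Sect. 6.2. Both lower bounds hold already on compact subsets of $\mathbb T_{\underline r}$. The constants are not optimized.

### 4.2 Proof of the upper bound

Let $k=\lfloor D/(\ell+1)\rfloor+1$. Let $W$ be the space of tuples of matrices
$$\boldsymbol\Omega_i^\nu\in\mathbb R^{(r_i+\ell)\times(n_1\cdots n_i)},\qquad 1\le i<d,\quad 1\le\nu\le k .$$
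For fixed $U\in\mathbb T_{\underline r}$, failure of $\boldsymbol\Omega_i^\nu$ to be injective on $E_i(U)$ is a condition of codimension $\ell+1$.

Consider the pairs in $\mathbb T_{\underline r}\times W$ such that for every $\nu$ this failure occurs for some $i$. They form a semialgebraic set of dimension at most
$$D+\dim W-k(\ell+1)<\dim W .$$
Choose a tuple outside its projection to $W$. The $k$ open sets
$$\{U\in\mathbb T_{\underline r}:\ \boldsymbol\Omega_i^\nu\text{ is injective on }E_i(U)\text{ for all }i\}$$
then cover $\mathbb T_{\underline r}$, and Lemma 3 applies to each of them. □

### 4.3 Chains of vector bundles

Let $F,G$ be vector bundles over the same space and field. An *$n$-link* between them is a tuple of bundle maps $\varphi(1),\dots,\varphi(n):G\to F$ such that, at each point, their kernels intersect trivially and their images span the fibre of $F$. The second condition says that the kernels of the adjoints intersect trivially. We write $F\sim G$ if an $n$-link exists.

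This relation is reflexive and symmetric. It is preserved by direct sums, pullbacks, complex conjugation, tensoring with a line bundle, and passing to the underlying real bundles.

**Lemma 5** *Let $F_0=\mathbb R,F_1,\dots,F_{d-1},F_d=\mathbb R$ be real bundles of ranks $r_i$ over $Y$, with $n_i$-links $\varphi_i(x):F_i\to F_{i-1}$. Evaluating*
$$U_y(\underline x)=\varphi_1(x_1)\cdots\varphi_d(x_d)$$
*at $y\in Y$ defines a continuous map $Y\to\mathbb T_{\underline r}$. If $Z\subset\mathbb T_{\underline r}$ has an exact selection of size $\underline R$, then $F_i$ admits an injective bundle map to $\mathbb R^{R_i}$ over $\{y:U_y\in Z\}$.*

*Proof* In bases of the fibres, the links form a minimal train. Thus $U_y\in\mathbb T_{\underline r}$, and the left part $\mathbf U_y^{\le i}$ maps the fibre of $F_i$ isomorphically onto $E_i(U_y)$.

Let $\mathbf V=\Phi(U_y)$. By (1), $E_i(U_y)\subset\operatorname{ran}\mathbf V^{\le i}$, and $(\mathbf V^{\le i})^T$ is injective on this range. So $(\mathbf V^{\le i})^T\mathbf U_y^{\le i}$ is the required map. □

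We need a chain that starts at a trivial bundle and accumulates a large obstruction at one position. The next lemma gains an amount of order $ns^2$ in five steps. Its last bundle is a trivial bundle tensored with a line bundle, so the construction can be repeated. The removal of the auxiliary bundle $E$ in the last two steps is modelled on uncomputation in reversible computing [2].

**Lemma 6** *Let $1\le s\le n$ and $n\ge2$. Put $h=n-1$ if $s=1$, and $h=(n-1)s(s-1)-1$ otherwise. There is a compact manifold $B$ with a complex line bundle $M$ satisfying $c_1(M)^h\ne0$, and with complex bundles of rank $s$ such that*
$$\mathbb C^s=G_0\sim G_1\sim G_2\sim G_3\sim G_4\sim G_5=M^{\oplus s}.$$

*Proof* For $s=1$, take the tautological bundle $M$ on $\mathbb{CP}^{n-1}$. The coordinate functions give $\mathbb C\sim M$, and we set $G_1=\dots=G_5=M$.

Let $s\ge2$ and $q=s-1$. Denote by $\varepsilon_x$ the $x$-th unit vector of $\mathbb C^q$, with $\varepsilon_x=0$ for $x>q$. Let $H\subset(\mathbb C^q)^n$ be the orthogonal complement of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

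Define $B$ as the set of pairs $(E,M)$, where $E\subset H$ is a subspace of dimension $q$ and $M\subset E^n$ is a line. It is a projective bundle over a Grassmannian, of complex dimension
$$q(nq-1-q)+nq-1=h .$$
We use $E$ and $M$ also for the tautological bundles on $B$. Since $q\le n$, the $n$ components of a generator of a generic $M$ span $E$. The morphism $B\to\mathbb P(H^n)$, $(E,M)\mapsto M$, is therefore generically injective. By (T2), $c_1(M)^h\ne0$.

Set
$$G_1=\mathbb C\oplus E,\qquad G_2=\mathbb C^q\oplus M,\qquad G_{5-j}=M\otimes\overline{G_j}\quad(j=0,1,2).$$
Let $\pi_x:E\to\mathbb C^q$ and $m_x:M\to E$ be the components of the inclusions $E\subset(\mathbb C^q)^n$ and $M\subset E^n$.

*The link $G_0\sim G_1$.* Regard $\mathbb C^q$ as the first $q$ coordinates of $\mathbb C^s$. Let $\varepsilon_x'$ be the unit vectors of $\mathbb C^s$, with $\varepsilon'_x=0$ for $x>s$. Use the maps
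$$(t,e)\mapsto t\varepsilon_x'+\pi_xe .$$
Their images span $\mathbb C^s$, since $s\le n$. If all of them vanish at $(t,e)$, the last coordinate for $x=s$ gives $t=0$, and then $e=0$.

*The link $G_1\sim G_2$.* Use the maps
$$G_1\to G_2,\qquad (t,e)\mapsto(t\varepsilon_x+\pi_xe,\ m_x^*e).$$
A common zero satisfies $t\varepsilon+e=0$, so it is trivial because $e\perp\varepsilon$. The adjoints are
$$(z,u)\mapsto(\varepsilon_x^*z,\ \pi_x^*z+m_xu).$$
At a common zero of these, the first entries force $z=0$. The second entries then force $u=0$.

*The link $G_2\sim G_3$.* The vectors $\varepsilon_x$ give $\mathbb C^q\sim\mathbb C$, and hence also $M\sim M^{\oplus q}$. Adding these links gives $G_2\sim\mathbb C\oplus M^{\oplus q}$. The latter bundle is isomorphic to $G_3$, because $M\otimes\overline M$ is trivial.

The last two links are obtained by conjugating the first two and tensoring with $M$. □

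### 4.4 Proof of the lower bounds

Put $s=\lfloor r/2\rfloor$ and $N=\lfloor(d-2)/10\rfloor\ge1$, and take $B,M,h$ from Lemma 6.

We first compare $Nh$ with $D$. We have $d\le10N+11\le21N$. Also $15h\ge(n-1)r^2$. For $2\le r\le5$ this is checked directly, using $n\ge r$. For $s\ge3$ it follows from $15(s^2-s-1)\ge(2s+1)^2$. Together with (3), we obtain
$$Nh\ge D/315.\tag{6}$$

On $Y=B^N$, let $M_j$ be the pullback of $M$ from the $j$-th factor. Put $L_j=M_1\otimes\dots\otimes M_j$ and $L_0=\mathbb C$. The chain of Lemma 6 on the $j$-th factor, tensored with $L_{j-1}$, joins $L_{j-1}^{\oplus s}$ to $L_j^{\oplus s}$. Hence $5N$ links join $\mathbb C^s$ to $L^{\oplus s}$, where $L=L_N$.

Let $\xi=c_1(L)=\sum_jc_1(M_j)$. One Künneth component of $\xi^{Nh}$ is a positive multiple of $\prod_jc_1(M_j)^h$. Therefore
$$\xi^{Nh}\ne0.\tag{7}$$

Pass to the underlying real bundles and add $\mathbb R^{r-2s}$ to each. With $m=5N+1$, this gives
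$$\mathbb R^r=F_1\sim\dots\sim F_m=L_{\mathbb R}^{\oplus s}\oplus\mathbb R^{r-2s}.$$
Continue with the same chain in reverse order, reaching $F_{10N+1}=\mathbb R^r$. Keep this bundle up to $F_{d-1}$, which is possible because $10N+1\le d-1$. Since $r\le n$, we have $\mathbb R\sim\mathbb R^r$, so we can attach $F_0=F_d=\mathbb R$. Lemma 5 now gives a family $U_y\in\mathbb T_{\underline r}$.

*Proof of (b).* Suppose that $k$ sets with exact selections of size $\underline r+\ell$ cover $\mathbb T_{\underline r}$. By Lemma 5, $F_m$ embeds in $\mathbb R^{r+\ell}$ over each of $k$ sets covering $Y$. Put $j=\lfloor\ell/2\rfloor+1$. Lemma 2(b) gives $\bar p_j(F_m)^k=0$. By (T3),
$$\bar p(F_m)=(1+\xi^2)^{-s},\qquad \bar p_j(F_m)=(-1)^j\binom{s+j-1}{j}\xi^{2j}.$$
Hence $\xi^{2jk}=0$, and (7) implies
$$2(\ell+1)k\ge2jk>Nh .$$
The lower bound follows from (6). The upper bound is part (a). □

*Proof of (c).* Let $\Lambda_t:F_m\to F_m$ be the identity on the first summand $L_{\mathbb R}$ and multiplication by $t$ on the other summands. Replace $\varphi_m(x)$ by $\varphi_m(x)\Lambda_t$, and call the resulting tensors $U_y^t$.

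For $t>0$ the modified maps still form a link, so $U_y^t\in\mathbb T_{\underline r}$. For $t=0$, surjectivity of the right part gives
$$E_m(U_y^0)=\mathbf U_y^{\le m}(L_y)\ne0 .$$
Since $Y$ is compact and $\theta<1$, we can fix $t>0$ such that
$$\theta\|U_y^t\|+\|U_y^t-U_y^0\|<\|U_y^0\|\quad\text{for all }y\in Y.$$

Let $\mathbf V$ be the value at $U_y^t$ of a $\theta$-accurate selection. Then $\|\tau(\mathbf V)-U_y^0\|<\|U_y^0\|$, and so $\langle\tau(\mathbf V),U_y^0\rangle\ne0$. By (1), the map $(\mathbf V^{\le m})^T\mathbf U_y^{\le m}$ is nonzero on $L_y$. Lemma 2(a) gives $\xi^{kR}=0$, and therefore $kR>Nh\ge D/315$. □

## 5 The number of charts of the manifold

The local parametrizations of [6, Lemma 8] have the form
$$(\mathbf W_1,\dots,\mathbf W_d)\mapsto\tau(\mathbf U_1+\mathbf W_1,\dots,\mathbf U_d+\mathbf W_d).$$
Inverting such a parametrization gives an exact selection of size $\underline r$ on its image. Any atlas of these charts thus has at least $\kappa(\mathbb T_{\underline r},\underline r)$ members, whatever gauges and domains are chosen.

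We now bound this number for arbitrary formats, including the case $n=2$ with large ranks. For $1\le i\le d-1$ put
$$q_i=\max\Big\{\Big\lceil\frac{r_{i-1}}{n_i}\Big\rceil,\Big\lceil\frac{r_{i+1}}{n_{i+1}}\Big\rceil\Big\},\qquad t_i=\min\{r_{i-1}n_i,\ n_{i+1}r_{i+1}\}.$$
Admissibility gives $q_i\le r_i\le t_i$. Let
$$a_i=\lfloor(r_i-q_i)/2\rfloor,\qquad b_i=\lfloor(t_i-r_i)/2\rfloor .$$

**Theorem 3** *For $\mathbb K=\mathbb R$ and every admissible $\underline r$,*
$$\frac12\sum_{i=1}^{d-1}a_ib_i<\kappa(\mathbb T_{\underline r},\underline r)\le D+1 .$$
*In particular, let $n_i=n\ge2$ and $r_i=\min\{r,n^i,n^{d-i}\}$, where $r\ge4$ and $d\ge4\lceil\log_nr\rceil+2$. Then $\kappa(\mathbb T_{\underline r},\underline r)>D/70$.*

*Proof* The upper bound is Theorem 2(a). For the lower bound, choose a set $I$ of indices of equal parity, all with $a_ib_i>0$, such that
$$g:=\sum_{i\in I}a_ib_i\ge\frac12\sum_{i=1}^{d-1}a_ib_i .$$
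We may assume $g>0$. Let $Y=\prod_{i\in I}\mathrm{Gr}_{2a_i}(\mathbb R^{2a_i+2b_i})$, with tautological bundles $S_i$. Put
$$F_i=\mathbb R^{r_i-2a_i}\oplus S_i\subset\mathbb R^{r_i+2b_i}\quad(i\in I),\qquad F_i=\mathbb R^{r_i}\quad(i\notin I).$$

Two adjacent trivial bundles are linked, by admissibility. Let $i\in I$, so that $F_{i-1}$ and $F_{i+1}$ are trivial. Take a generic linear map
$$\mathbb R^{r_i+2b_i}\to(\mathbb R^{r_{i-1}})^{n_i}.$$
It is injective, since $r_i+2b_i\le t_i$. The components of the images of the first $q_i$ unit vectors span $\mathbb R^{r_{i-1}}$, since $n_iq_i\ge r_{i-1}$. These unit vectors lie in every fibre of $F_i$, since $q_i\le r_i-2a_i$. The components of the map thus restrict to an $n_i$-link between $F_{i-1}$ and $F_i$. An $n_{i+1}$-link with $F_{i+1}$ is obtained in the same way.

Suppose that $k\le g$ sets with exact selections of size $\underline r$ cover $\mathbb T_{\underline r}$. By Lemmas 5 and 2(b), every product of $k$ of the classes $\bar p_1(F_i)=-p_1(S_i)$ vanishes, with repetitions allowed. But $\prod_{i\in I}p_1(S_i)^{a_ib_i}\ne0$ by (T4) and the Künneth formula. This contradiction proves $\kappa>g$.

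In the special case, at least $d-2\lceil\log_nr\rceil-1\ge d/2$ indices satisfy $r_{i-1}=r_i=r_{i+1}=r$. For each of them,
$$a_i\ge\lfloor r/4\rfloor\ge r/7,\qquad b_i=\lfloor(n-1)r/2\rfloor\ge2(n-1)r/5 .$$
Hence $\kappa>d(n-1)r^2/70\ge D/70$ by (3). □

## 6 Examples: rounding and tensors of rank one

### 6.1 Continuous rounding

A rounding procedure receives a train, and its output may depend on that train as well as on the tensor represented. This freedom helps little. Below the threshold of Theorem 1, a continuous procedure cannot remove more than $r-1$ from the uniform size of complex trains that represent tensors of TT ranks at most $r$.

**Corollary 1** *Let $\mathbb K=\mathbb C$, let $\ell\ge0$ be an integer, and let*
$$\Gamma:\{\mathbf V\in\mathcal C_{\underline r+\ell}:\tau(\mathbf V)\in\mathbb T_{\le\underline r}\}\to\mathcal C_{\underline R}$$
*be continuous. Suppose that $\langle\tau\Gamma(\mathbf V),\tau(\mathbf V)\rangle\neq0$ whenever $\tau(\mathbf V)\ne0$. Then $R_i\ge\min\{\ell+1,\mu_i(\underline r)\}$ for all $i$.*

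*Proof* Fix $i$ and put $a=\min\{\ell,\mu_i-1\}$. Choose closed algebraic subcones $X\subset X_i$ and $X'\subset X_i'$ of dimension $a+1$, and form $Y$ as in Lemma 4.

For $j\le i$, the space $E_j(v\otimes w)$ has dimension at most $r_j$ and depends only on the line $\mathbb Cv$. The union of these spaces is thus a constructible cone of dimension at most $a+r_j$. A generic matrix with $r_j+\ell$ rows is injective on each of them. For $j>i$, the same holds for the spaces $E_j'(v\otimes w)$.

Lemma 3 gives an exact selection $\Phi$ of size $\underline r+\ell$ on $Y$. Then $\Gamma\circ\Phi$ is correlated. By (5) and Lemmas 2(a) and 4, $R_i\ge a+1$. □

### 6.2 Real tensors of rank one

For complex tensors of rank at most one, Theorem 1 gives $\mu_i=\min\{i,d-i\}(n-1)+1$. Over the reals, the required sizes are bounded independently of $d$. Determining them exactly includes the classical immersion problem for projective spaces.

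**Proposition 1** *Let $\mathbb K=\mathbb R$, $n_i=n$ and $\underline r=(1,\dots,1)$.*

(a) *For every $d$, the set $\mathbb T_{\le\underline r}$ has an exact selection with all $R_i=2^n$. For $n\in\{2,4,8\}$, the sizes $R_i=n$ suffice.*

(b) *Let $d=4$ and $n\notin\{2,4,8\}$. The least $R$ for which $\mathbb T_{\underline r}$ has an exact selection of size $(R,R,R)$ is the least $R$ for which $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{R-1}$.*

*Proof* (a) Let $\gamma(u)$ be left multiplication by $u\in\mathbb R^n$ in the Clifford algebra of $\mathbb R^n$, which has dimension $2^n$. For $n=2,4,8$, use the complex numbers, quaternions or octonions instead. In each case $\gamma(u)$ is invertible for $u\ne0$. The linear map
$$u_1\otimes\dots\otimes u_i\mapsto\gamma(u_1)\cdots\gamma(u_i)1$$
is therefore nonzero on every tensor of rank one, and Lemma 3 applies.

(b) By [4, Theorem 12], which builds on [1], the second number in the statement is the least $R$ for which there is a continuous map
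$$f:S^{n-1}\times S^{n-1}\to S^{R-1}$$
that is odd in each variable. Given an exact selection $\Phi$, put $\mathbf V=\Phi(u\otimes v\otimes u\otimes v)$. The vector $(\mathbf V^{\le2})^T(u\otimes v)$ is nonzero by (5), and normalizing it gives such a map.

Conversely, let $f$ be given. Then $R\ge n$ by the Borsuk–Ulam theorem. Write $U=u\otimes v\otimes w\otimes z$ with unit vectors $u,v$, and let $e_x$ be the standard basis of $\mathbb R^n$. The components
$$\mathbf V_1(x)=e_x^T,\quad \mathbf V_2(x)=v(x)\,u\,f(u,v)^T,\quad \mathbf V_3(x)=w(x)\,f(u,v)\,z^T,\quad \mathbf V_4(x)=e_x$$
represent $U$ and do not depend on the choice of the factors. The factors can be chosen continuously near any $U$, so the components are continuous. Padding with zeros gives size $(R,R,R)$. □

## 7 Conclusion

A globally continuous TT decomposition exists with polynomially bounded ranks. For complex tensors of bounded TT rank, its minimal ranks are exactly the numbers $\mu_i$. On the real manifolds of Theorem 2(b), passing from the local parametrizations of [6] to a global description requires the product of the number of branches and $\ell+1$ to be at least of the order of the dimension, and this order is attained.

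These results concern continuity on whole sets of tensors. They do not restrict following a single curve on the manifold, or randomized methods that succeed almost surely for each fixed input. Our selections use full unfoldings, and we make no claim about their computational cost. We have not determined the optimal constants in Theorems 2 and 3, or the full trade-off on the manifold when the ranks exceed the mode sizes.

## References

1. Adem, J., Gitler, S., James, I.M.: On axial maps of a certain type. Bol. Soc. Mat. Mexicana **17**, 59–62 (1972)
2. Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. **17**, 525–532 (1973)
3. Comon, P., Lim, L.-H., Qi, Y., Ye, K.: Topology of tensor ranks. Adv. Math. **367**, 107128 (2020)
4. Farber, M., Tabachnikov, S., Yuzvinsky, S.: Topological robotics: motion planning in projective spaces. Int. Math. Res. Not. **2003**, 1853–1870 (2003). Theorem numbering as in arXiv:math/0210018
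5. Haegeman, J., Mariën, M., Osborne, T.J., Verstraete, F.: Geometry of matrix product states: metric, parallel transport, and curvature. J. Math. Phys. **55**, 021902 (2014)
6. Holtz, S., Rohwedder, T., Schneider, R.: On manifolds of tensors of fixed TT-rank. Numer. Math. **120**, 701–731 (2012)
7. Kressner, D., Vandereycken, B., Voorhaar, R.: Streaming tensor train approximation. SIAM J. Sci. Comput. **45**, A2610–A2631 (2023)
8. Milnor, J.W., Stasheff, J.D.: Characteristic Classes. Princeton University Press, Princeton (1974)
9. Oseledets, I.V.: Tensor-train decomposition. SIAM J. Sci. Comput. **33**, 2295–2317 (2011)
10. Qi, M., Stephen, D.T., Wen, X., Spiegel, D., Pflaum, M.J., Beaudry, A., Hermele, M.: Charting the space of ground states with tensor networks. arXiv:2305.07700 (2023)
11. Sadykov, R.: Elementary calculation of the cohomology rings of real Grassmann manifolds. Pacific J. Math. **289**, 443–447 (2017)
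12. Schwarz, A.S.: The genus of a fiber space. Amer. Math. Soc. Transl. (2) **55**, 49–140 (1966)
13. Smale, S.: On the topology of algorithms, I. J. Complexity **3**, 81–89 (1987)
14. Uschmajew, A., Vandereycken, B.: The geometry of algorithms using hierarchical tensors. Linear Algebra Appl. **439**, 133–166 (2013)
15. Vidal, G.: Efficient classical simulation of slightly entangled quantum computations. Phys. Rev. Lett. **91**, 147902 (2003)
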